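\documentclass[english]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\defn}{\coloneqq}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\score}{\mathsf{score}}
\newcommand{\GMM}{\mathsf{GMM}}
\newcommand{\aprx}{\mathsf{apprx}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\numpf}[2]{\overset{(\mathrm{#1})}{#2}}

\theoremstyle{plain}
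\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{A short proof of dimension-free DDPM convergence\\ for approximate Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion samplers often need far fewer steps than the dimension of the data would suggest. Li, Cai and Wei explained this for targets close to a mixture of $K$ isotropic Gaussians in $\bR^d$: the Denoising Diffusion Probabilistic Model (DDPM) reaches total variation (TV) error $\veps$ in $\wt O(1/\veps)$ steps, up to score and approximation errors. This paper gives a short, self-contained proof of their full theorem, with the same sampler, schedule and assumptions. The discretization error is bounded by a change of variables and Jensen's inequality. The score error is moved from the target to the mixture through the denoising loss. A recursion on one bounded test function then adds up the errors. The proof needs no typical sets and no killed auxiliary processes, and it slightly improves the logarithmic factors.
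\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\label{sec:intro}

Diffusion models generate data by removing noise from a Gaussian vector in many small steps \citep{ho2020,song2021}. Each step calls a learned score function, so the number of steps determines the cost of sampling. General guarantees for this number grow with the dimension, and much recent work asks which features of the target remove that growth. Gaussian mixture models (GMMs) are a natural test case. They can have many modes and full-dimensional support, and yet their scores are explicit.

\subsection{Convergence of diffusion samplers in total variation}

Following \citet{chen2023}, it is customary to take $L^2$-accurate score estimates as given and to study the sampler alone. Comparing path measures in Kullback--Leibler (KL) divergence shows that $\wt O(d/\veps^2)$ steps give TV error $\veps$ with respect to a slightly noised target \citep{benton2024}. \citet{liyan2024} reduced this to $\wt O(d/\veps)$ by comparing marginal densities instead. Their method estimates density ratios on a typical set, and builds auxiliary chains that are killed when they leave this set or carry too much mass. Auxiliary chains of this kind remain in use in recent TV analyses (e.g., \citealp{cai2026}).

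\subsection{Sampling approximate GMMs}

\citet{lcw2025} adapted this method to targets within TV distance $\veps_\aprx$ of a $K$-component GMM with identity covariances. Their Theorem~1 states that the output $Y_1$ of DDPM, run for $T$ steps with score error $\veps_\score$, obeys
\begin{align}
\label{eq:lcw}
\TV(X_0,Y_1)\lesssim \frac{\log^2(KT)\log^2T}{T}+\veps_\score\sqrt{\log T}+\sqrt{d\veps_\aprx}\,\log^{3/2}(dT).
\end{align}
The proof uses five auxiliary reverse processes, two-sided density expansions on a typical set, and a pointwise comparison between the scores of the target and of the mixture. This prompts the following question:
\begin{center}
\emph{How much of this machinery does the dimension-free rate require?}
\end{center}

\paragraph{An overview of our contributions.}
We prove \eqref{eq:lcw} without any of these three devices. Three observations replace them.
\begin{itemize}
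\item \emph{One test function can carry both kinds of error.} A backward recursion adds the one-step TV errors linearly and the score errors in squares. It evaluates all of them under the forward marginals of the mixture.
\item \emph{A one-sided density bound suffices.} The TV distance needs only one side of the density comparison. Jensen's inequality gives that side at every point of $\bR^d$.
\item \emph{The denoising loss is linear in the data distribution.} Hence replacing the target by the mixture changes the loss of a bounded estimate very little. The two score functions never have to be compared.
\end{itemize}

\subsection{Other related works}
\label{sec:related}

\paragraph{Information-theoretic bounds.}
\citet{abz2026} bound the KL discretization error for discrete targets through the squared R\'enyi entropy of order $1/2$. \citet[Proposition~E.8]{ccdr2026} bound an exponential moment of the denoising error in terms of an intrinsic dimension. Our Lemma~\ref{lem:trace} is an estimate of the same type, which we derive from the classical Bhattacharyya bound (see \citealp{kailath1967}). \citet{ab2026} prove KL and TV bounds for mixtures in terms of the information in the component label. We return to their result in Section~\ref{sec:result}.

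\paragraph{Origins of the techniques.}
The change of variables in Lemma~\ref{lem:step}, the comparison mixture used there, and the central role of the posterior variance come from \citet{lcw2025}, who build on \citet{liyan2024}. The Jensen step also appears in \citet{lcw2025}, as the easy half of a two-sided estimate. Our observation is that the other half can be dropped. A deterministic step followed by a noising step is also the basis of the KL analysis of \citet{jain2025}. The test function in Section~\ref{sec:step1} is the usual logarithmic transform from stochastic control and large deviations \citep{dupuis1997}, and the loss identity \eqref{eq:pythagoras} is denoising score matching \citep{vincent2011}.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\phi$ for the density of $\cN(0,I_d)$. A distribution and its density share a symbol, and a random vector inside $\TV$ stands for its distribution. For a Markov kernel $P$, the distribution obtained by applying $P$ to $p$ is $pP$. Recall that $\TV(p,q)=\sup_A\{p(A)-q(A)\}$. This distance does not increase under a Markov kernel, and
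\begin{align}
\label{eq:tv}
|\bE_pf-\bE_qf|\le B\,\TV(p,q)\qquad\text{whenever }0\le f\le B.
\end{align}
The symbol $\lesssim$ hides a factor that depends only on the constants $c_1$ and $C_\clip$ introduced below.

\section{Preliminaries for diffusion models}
\label{sec:prelim}

Let $X_0\in\bR^d$ follow the target distribution, and let $T\ge2$. Given $\alpha_1,\dots,\alpha_T\in(0,1)$, set $\ol\alpha_t\defn\prod_{i\le t}\alpha_i$ and $\ol\alpha_0\defn1$. We need only the marginals of the forward process, so we write
\begin{align}
\label{eq:forward}
X_t=\sqrt{\ol\alpha_t}\,X_0+\sqrt{1-\ol\alpha_t}\,W,
\end{align}
where $W\sim\cN(0,I_d)$ is independent of $X_0$. For $t\ge1$, the score of $X_t$ is $s_t^\star\defn\nabla\log p_{X_t}$.

\paragraph{Score matching.}
Put $\xi_t\defn-W/\sqrt{1-\ol\alpha_t}$. Differentiating the Gaussian convolution $p_{X_t}$ under the integral sign gives Tweedie's formula, $s_t^\star(X_t)=\bE[\xi_t\mid X_t]$. Conditional expectation is an orthogonal projection in $L^2$. Therefore the denoising loss $L_t(f)\defn\bE\|f(X_t)-\xi_t\|^2$ of a measurable map $f:\bR^d\to\bR^d$ satisfies
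\begin{align}
\label{eq:pythagoras}
L_t(f)-L_t(s_t^\star)=\bE\|f(X_t)-s_t^\star(X_t)\|^2.
\end{align}
This holds for every distribution of $X_0$, with no moment condition.

\paragraph{The DDPM sampler.}
Given score estimates $\wh s_t$, the sampler of \citet{ho2020} draws independent standard Gaussian vectors $Y_T,Z_T,\dots,Z_2$ and computes
\begin{align}
\label{eq:ddpm}
Y_{t-1}=\frac1{\sqrt{\alpha_t}}\big(Y_t+(1-\alpha_t)\wh s_t(Y_t)\big)+\sqrt{1-\alpha_t}\,Z_t,\qquad t=T,\dots,2.
\end{align}
Its output is $Y_1$.

\section{Main results}
\label{sec:result}

The setting is that of \citet{lcw2025}. Where they ask for a constant to be sufficiently large, we give an explicit threshold. The first assumption concerns the target and the second the score estimates.

\begin{assumption}
\label{as:dist}
There is a mixture $X_0^\GMM\sim\sum_{k=1}^K\pi_k\cN(\mu_k,I_d)$ with
\[
\TV(X_0,X_0^\GMM)\le\veps_\aprx\qquad\text{and}\qquad\max_k\|\mu_k\|\le T^{c_R},
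\]
where $c_R>0$ is a constant.
\end{assumption}

\begin{assumption}
\label{as:score}
The errors $\veps_{\score,t}^2\defn\bE\|s_t(X_t)-s_t^\star(X_t)\|^2$ of the estimates $s_1,\dots,s_T$ satisfy $\frac1T\sum_{t=1}^T\veps_{\score,t}^2\le\veps_\score^2$.
\end{assumption}

The sampler is run with the truncated estimates $\wh s_t\defn\clip_t\circ s_t$, where, for a constant $C_\clip\ge8$,
\begin{align}
\label{eq:clip}
\clip_t(u)\defn u\,\ind\{\|u\|\le R_t\},\qquad R_t\defn C_\clip\sqrt{\frac{d\log(dT)}{1-\ol\alpha_t}}.
\end{align}

\paragraph{Convergence guarantee for DDPM.}
Fix constants $c_0\ge2c_R+2$ and $c_1>4c_0$, and put $\eta\defn c_1(\log T)/T$. The learning rates are determined by
\begin{align}
\label{eq:schedule}
\ol\alpha_T=T^{-c_0},\qquad\ol\alpha_{t-1}=\ol\alpha_t+\eta\,\ol\alpha_t(1-\ol\alpha_t),\qquad t=T,\dots,2.
\end{align}
The following theorem is proved in Section~\ref{sec:analysis}, using four short lemmas whose proofs are in Appendix~\ref{sec:proofs}.

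\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{as:dist} and~\ref{as:score} hold. Then the sampler \eqref{eq:ddpm}, with truncation \eqref{eq:clip} and schedule \eqref{eq:schedule}, achieves
\begin{align}
\label{eq:main}
\TV(X_0,Y_1)\lesssim\frac{\log^2(eK)\log^2T}{T}+\veps_\score\sqrt{\log T}+\sqrt{d\veps_\aprx\log(dT)\log T}.
\end{align}
\end{theorem}

Each term of \eqref{eq:main} is at most a constant times the matching term of \eqref{eq:lcw}, so this contains Theorem~1 of \citet{lcw2025}. No relation between $d$, $K$ and $T$ is required. Taking $\veps_\aprx=0$ gives a bound in which $d$ does not appear.

\begin{corollary}
If, in addition, the target is itself the mixture of Assumption~\ref{as:dist}, then
\[
\TV(X_0,Y_1)\lesssim\frac{\log^2(eK)\log^2T}{T}+\veps_\score\sqrt{\log T}.
\]
\end{corollary}

\paragraph{Intuition for the proof.}
Write a sample of the diffused mixture as $X=\theta+G$, where $\theta$ is its random center and $G$ is standard Gaussian. Let $h=(1-\alpha_t)/\alpha_t$. One would reach the correct distribution at time $t-1$ by moving $X$ to $X+h\theta$, then rescaling and adding noise. DDPM does the same with $\bE[\theta\mid X]$ in place of $\theta$. Let $\tau$ be the total posterior variance of $\theta$. In the logarithm of the resulting density ratio, Jensen's inequality loses $h\tau$ and the Jacobian determinant gains $h\tau$, to first order. What remains is of order $h^2(\tau+\tau^2)$. Since $\tau$ is typically $O(\log K)$ and $h\le\eta$, the $T$ steps together cost $\wt O(1/T)$.

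\paragraph{Comparisons to prior literature.}
The table shows what replaces each part of the original proof.
\begin{center}
\small
\begin{tabular}{@{}p{0.17\textwidth}p{0.42\textwidth}p{0.33\textwidth}@{}}
\toprule
Task & \citet{lcw2025} & This paper\\
\midrule
Adding up errors & Five auxiliary processes, a state $\infty$, a recursion for the lost mass and a KL chain rule (Sections 4.2--4.4) & One test function and a telescoping sum (Section~\ref{sec:step1})\\[3pt]
One reverse step & Two-sided expansions on a typical set, and an estimate off that set (Lemmas 3 and 5) & Two lower bounds valid everywhere (Lemma~\ref{lem:step})\\[3pt]
Posterior variance & Concentration, with cases for light components and for near and far centers (Lemma 6) & One Gaussian integral (Lemma~\ref{lem:trace})\\[3pt]
Score transfer & Three regions, a density lower bound and a comparison of posteriors (Lemmas 4 and 7) & Three inequalities between losses (Lemma~\ref{lem:score})\\
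\bottomrule
\end{tabular}
\end{center}
The closest later result that we know of is Theorem~H.1 of \citet{ab2026}. It is stated for geometric time grids and allows countable mixtures. Its dependence on the mixture is through the mutual information between label and sample, which is at most $\log K$ and is thus sharper than ours. We had access to the summary in their Appendix~H.2 but not to the proof. We therefore cannot compare the two arguments line by line, and we claim no priority over theirs for any single step. Our aim is an elementary proof of \eqref{eq:lcw} for its original schedule. In particular, we use neither stochastic calculus nor the identity between mutual information and mean-square error, on which the earlier KL version of their paper rests.

\section{Analysis}
\label{sec:analysis}

This section proves Theorem~\ref{thm:main}. Since $\TV\le1$, we may assume that $\veps_\aprx\le1$. We may also assume that $\eta\le1$, because otherwise the first term of \eqref{eq:main} exceeds $(\log2)/c_1$.

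\subsection{Preliminaries}

Besides Jensen's inequality, we use two textbook facts. The first is the Donsker--Varadhan inequality (see \citealp{dupuis1997}): for distributions $P,Q$ and a bounded measurable function $f$,
\begin{align}
\label{eq:dv}
\bE_Pf\le\log\bE_Qe^f+\KL(P\,\|\,Q).
\end{align}
The second is the lemma of \citet{hoeffding1963}: if $V\in[0,1]$ and $\lambda>0$, then $\log\bE e^{\lambda V}\le\lambda\bE V+\lambda^2/8$.

The schedule enters only through the following standard properties, which we verify in Appendix~\ref{pf:schedule}.

\begin{lemma}
\label{lem:schedule}
All $\alpha_t$ lie in $(0,1)$, and $1-\ol\alpha_1\le T^{-c_0}$. For $2\le t\le T$,
\[
h_t\defn\frac{1-\alpha_t}{\alpha_t}=\eta\,(1-\ol\alpha_t).
\]
\end{lemma}

Next, start \eqref{eq:forward} from $X_0^\GMM$. The density at time $t$ is then
\[
p_t(x)\defn\sum_{k=1}^K\pi_k\phi(x-\theta_k),\qquad\theta_k\defn\sqrt{\ol\alpha_t}\,\mu_k.
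\]
Suppressing the index $t$, define the posterior weights, mean and covariance of the center by
\[
w_k(x)\defn\frac{\pi_k\phi(x-\theta_k)}{p_t(x)},\qquad m\defn\sum_kw_k\theta_k,\qquad\Sigma\defn\sum_kw_k(\theta_k-m)(\theta_k-m)^\top,
\]
and let $\tau\defn\tr(\Sigma)$. Differentiation gives $\nabla w_k=w_k(\theta_k-m)$ and
\begin{align}
\label{eq:gmm-score}
g_t(x)\defn\nabla\log p_t(x)=m(x)-x,\qquad\nabla m(x)=\Sigma(x)\succeq0.
\end{align}

\subsection{Step 1: Decomposing the error}
\label{sec:step1}

Let $Q_t(x,\cdot)$ be the distribution of $Y_{t-1}$ given $Y_t=x$ in \eqref{eq:ddpm}. Let $P_t(x,\cdot)$ be the same kernel with $g_t$ in place of $\wh s_t$. For $2\le t\le T$, define
\begin{align}
\label{eq:errors}
\delta_t\defn\TV(p_{t-1},p_tP_t),\qquad
\kappa_t\defn\bE_{x\sim p_t}\KL\big(P_t(x,\cdot)\,\|\,Q_t(x,\cdot)\big)=\frac{h_t}2\,\bE_{p_t}\|\wh s_t-g_t\|^2.
\end{align}
The last equality is the formula for the KL divergence between two Gaussians with covariance $(1-\alpha_t)I_d$. We claim that
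\begin{align}
\label{eq:decomp}
\TV(p_1,Y_1)\le\TV(p_T,Y_T)+\sum_{t=2}^T\delta_t+\bigg(\frac12\sum_{t=2}^T\kappa_t\bigg)^{1/2}.
\end{align}

To prove this, fix a Borel set $A$ and a number $\lambda>0$, and set
\[
f_t(x)\defn\frac1\lambda\log\bE\big[e^{\lambda\ind\{Y_1\in A\}}\mid Y_t=x\big]\in[0,1].
\]
Thus $f_1=\ind_A$, and $e^{\lambda f_t(x)}=\bE_{Q_t(x,\cdot)}e^{\lambda f_{t-1}}$ by the Markov property. It follows that
\[
\bE_{p_{t-1}}f_{t-1}\numpf{i}{\le}\delta_t+\bE_{x\sim p_t}\bE_{P_t(x,\cdot)}f_{t-1}\numpf{ii}{\le}\delta_t+\frac{\kappa_t}\lambda+\bE_{p_t}f_t,
\]
where (i) is \eqref{eq:tv}, and (ii) is \eqref{eq:dv} applied to $\lambda f_{t-1}$ for each $x$. Summing over $t$ and using \eqref{eq:tv} once more yields
\[
p_1(A)\le\sum_{t=2}^T\delta_t+\frac1\lambda\sum_{t=2}^T\kappa_t+\TV(p_T,Y_T)+\bE f_T(Y_T).
\]
By Jensen's inequality and Hoeffding's lemma,
\[
\bE f_T(Y_T)\le\frac1\lambda\log\bE e^{\lambda\ind\{Y_1\in A\}}\le\bP\{Y_1\in A\}+\frac\lambda8.
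\]
Since $\inf_{\lambda>0}(\kappa/\lambda+\lambda/8)=\sqrt{\kappa/2}$ for every $\kappa\ge0$, and $A$ is arbitrary, this proves \eqref{eq:decomp}.

\subsection{Step 2: Bounding the discretization error}

The next lemma bounds the error of one step by the posterior variance. The one after it bounds that variance in terms of $K$ alone. They are proved in Appendices~\ref{pf:step} and~\ref{pf:trace}.

\begin{lemma}
\label{lem:step}
For $2\le t\le T$, one has $\delta_t\le\frac12h_t^2\,\bE_{p_t}[\tau+\tau^2]$.
\end{lemma}

\begin{lemma}
\label{lem:trace}
For every $t$, one has $\bE_{p_t}e^{\tau/4}\le K$, and consequently $\bE_{p_t}[\tau+\tau^2]\le16\log^2(eK)$.
\end{lemma}

As $h_t\le\eta$ by Lemma~\ref{lem:schedule}, these give
\begin{align}
\label{eq:sum-delta}
\sum_{t=2}^T\delta_t\le8T\eta^2\log^2(eK)=\frac{8c_1^2\log^2(eK)\log^2T}{T}.
\end{align}

\subsection{Step 3: Transferring the score estimation error}

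Assumption~\ref{as:score} compares $s_t$ with $s_t^\star$ under the target, whereas $\kappa_t$ compares $\wh s_t$ with $g_t$ under the mixture. The following lemma, proved in Appendix~\ref{pf:score}, connects the two.

\begin{lemma}
\label{lem:score}
For $1\le t\le T$, one has
\[
(1-\ol\alpha_t)\,\bE_{p_t}\|\wh s_t-g_t\|^2\le\veps_{\score,t}^2+6C_\clip^2\,d\veps_\aprx\log(dT)+24T^{-2}.
\]
\end{lemma}

Substituting $h_t=\eta(1-\ol\alpha_t)$ into \eqref{eq:errors} and summing over $t$, we obtain
\begin{align}
\label{eq:sum-kappa}
\sum_{t=2}^T\kappa_t\le\frac{c_1\log T}2\Big(\veps_\score^2+6C_\clip^2\,d\veps_\aprx\log(dT)+24T^{-2}\Big).
\end{align}

\subsection{Step 4: Combining the bounds}

Only the two ends of the schedule remain. Apply the bound $\TV(\cN(a,I_d),\cN(b,I_d))\le\|a-b\|/2$, which follows from Pinsker's inequality, to each component of the mixture. Both $\ol\alpha_T$ and $1-\ol\alpha_1$ are at most $T^{-c_0}$, and $c_0\ge2c_R+2$. Hence
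\[
\TV(p_T,Y_T)\le\frac{\sqrt{\ol\alpha_T}}2\,T^{c_R}\le\frac1{2T},\qquad
\TV(p_0,p_1)\le\frac{1-\sqrt{\ol\alpha_1}}2\,T^{c_R}\le\frac1{2T}.
\]
Since $\TV(X_0,p_0)\le\veps_\aprx$, the triangle inequality together with \eqref{eq:decomp}, \eqref{eq:sum-delta} and \eqref{eq:sum-kappa} gives
\begin{align*}
\TV(X_0,Y_1)&\le\veps_\aprx+\frac1T+\frac{8c_1^2\log^2(eK)\log^2T}T\\
&\qquad+\frac{\sqrt{c_1\log T}}2\Big(\veps_\score+C_\clip\sqrt{6d\veps_\aprx\log(dT)}+\frac5T\Big).
\end{align*}
As $\veps_\aprx\le\sqrt{\veps_\aprx}$, this implies \eqref{eq:main} and proves Theorem~\ref{thm:main}. \qed

\section{Discussion}
\label{sec:discussion}

The dimension-free rate of \citet{lcw2025} follows from a few elementary inequalities, and only Step~2 depends on the mixture structure in an essential way. The proof of \eqref{eq:decomp} applies to any two families of Markov kernels. The proof of Lemma~\ref{lem:score} applies to any two data distributions that are close in TV. Both may help to shorten other TV analyses of stochastic samplers.

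Two limitations of the original theorem remain here. The approximation term contains $\sqrt d$, which in our proof comes only from the size of the denoising loss in \eqref{eq:loss-tv}. Also, Lemma~\ref{lem:step} uses the fact that all components have the same covariance. It would be useful to know whether a similar one-sided bound holds when the covariances differ.

\appendix

\section{Proof of technical lemmas}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:schedule}}
\label{pf:schedule}

The recursion \eqref{eq:schedule} can be written in either of the forms
\[
\ol\alpha_{t-1}=\ol\alpha_t\big(1+\eta(1-\ol\alpha_t)\big),\qquad1-\ol\alpha_{t-1}=(1-\ol\alpha_t)(1-\eta\ol\alpha_t).
\]
As $\eta\le1$, induction gives $0<\ol\alpha_T<\dots<\ol\alpha_1<1$. The first form gives $h_t=\ol\alpha_{t-1}/\ol\alpha_t-1=\eta(1-\ol\alpha_t)$. Dividing the first form by the second shows that passing from $t$ to $t-1$ multiplies $\ol\alpha_t/(1-\ol\alpha_t)$ by $1+\eta/(1-\eta\ol\alpha_t)\ge1+\eta\ge2^\eta$. Moreover $T\ge c_1\log T>4$, so $(T-1)\log2\ge T/2$. Therefore
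\[
\frac1{1-\ol\alpha_1}\ge2^{\eta(T-1)}\,\ol\alpha_T\ge e^{\eta T/2}\,T^{-c_0}=T^{c_1/2-c_0}\ge T^{c_0}.
\]

\subsection{Proof of Lemma~\ref{lem:step}}
\label{pf:step}

Write $h=h_t$, let $X\sim p_t$, and define
\[
\Phi(x)\defn x+h\,m(x),\qquad r(y)\defn\sum_k\pi_k\phi\big(y-(1+h)\theta_k\big).
\]
Consider the Markov kernel $y\mapsto\cN(\sqrt{\alpha_t}\,y,(1-\alpha_t)I_d)$. It sends the distribution of $\Phi(X)$ to $p_tP_t$, because $\sqrt{\alpha_t}\,\Phi(x)=(x+(1-\alpha_t)g_t(x))/\sqrt{\alpha_t}$ by \eqref{eq:gmm-score}. It sends $r$ to $p_{t-1}$, because $\sqrt{\alpha_t}(1+h)\theta_k=\sqrt{\ol\alpha_{t-1}}\,\mu_k$. Hence $\delta_t\le\TV(\Phi(X),r)$.

Fix $x$, and evaluate $w_k,m,\Sigma,\tau$ at $x$. Since $\Phi(x)-(1+h)\theta_k=(x-\theta_k)-h(\theta_k-m)$, expanding the square gives
\begin{align}
\label{eq:jensen}
\frac{r(\Phi(x))}{p_t(x)}=\sum_kw_k\exp\Big(h\langle x-\theta_k,\theta_k-m\rangle-\frac{h^2}2\|\theta_k-m\|^2\Big)\ge\exp\Big(-h\tau-\frac{h^2\tau}2\Big).
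\end{align}
Here we used Jensen's inequality and the identity $\sum_kw_k\langle x-\theta_k,\theta_k-m\rangle=-\tau$, which holds because $\sum_kw_k(\theta_k-m)=0$. Next, $\Sigma\succeq0$, and $\log(1+u)\ge u-u^2/2$ for $u\ge0$, so
\begin{align}
\label{eq:det}
\det\nabla\Phi(x)=\det(I_d+h\Sigma)\ge1+h\tau\ge\exp\Big(h\tau-\frac{h^2\tau^2}2\Big).
\end{align}
When we multiply \eqref{eq:jensen} by \eqref{eq:det}, the terms of first order in $h$ cancel. With $e^{-u}\ge1-u$, this leaves
\[
r(\Phi(x))\det\nabla\Phi(x)\ge p_t(x)\Big(1-\frac{h^2}2(\tau+\tau^2)\Big)\qquad\text{for all }x\in\bR^d.
\]
The smooth map $\Phi$ is injective, since $\nabla\Phi\succeq I_d$ implies $\langle\Phi(x)-\Phi(y),x-y\rangle\ge\|x-y\|^2$. For any Borel set $A$, a change of variables now gives
\[
r(A)\ge\int_{\Phi^{-1}(A)}r(\Phi(x))\det\nabla\Phi(x)\diff x\ge\bP\{\Phi(X)\in A\}-\frac{h^2}2\,\bE_{p_t}[\tau+\tau^2].
\]
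As $A$ is arbitrary, $\TV(\Phi(X),r)\le\frac12h^2\,\bE_{p_t}[\tau+\tau^2]$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:trace}}
\label{pf:trace}

The total variance is half the mean squared distance between two independent draws, that is, $\tau=\frac12\sum_{j,k}w_jw_k\|\theta_j-\theta_k\|^2$. Jensen's inequality and the bound $w_jw_k\le\sqrt{w_jw_k}$ therefore give
\[
p_t(x)\,e^{\tau(x)/4}\le\sum_{j,k}p_t(x)\sqrt{w_j(x)w_k(x)}\;e^{\|\theta_j-\theta_k\|^2/8}=\sum_{j,k}\sqrt{\pi_j\pi_k}\;\phi\Big(x-\frac{\theta_j+\theta_k}2\Big).
\]
The equality uses $\sqrt{\phi(x-a)\phi(x-b)}=e^{-\|a-b\|^2/8}\,\phi(x-\frac{a+b}2)$. Integrating over $x$ and applying the Cauchy--Schwarz inequality, we get $\bE_{p_t}e^{\tau/4}\le(\sum_k\sqrt{\pi_k})^2\le K$.

The function $\psi(u)\defn(1+\log u)^2$ is increasing on $[1,\infty)$, and it is concave there because $\psi''(u)=-2u^{-2}\log u$. Since $\tau+\tau^2\le(4+\tau)^2=16\,\psi(e^{\tau/4})$, Jensen's inequality yields $\bE_{p_t}[\tau+\tau^2]\le16\,\psi(K)=16\log^2(eK)$.

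\subsection{Proof of Lemma~\ref{lem:score}}
\label{pf:score}

Fix $t$ and drop it from $L_t$, $R_t$, $\xi_t$, $\clip_t$ and the scores. Let $L^\GMM$ be the denoising loss with $X_0^\GMM$ in place of $X_0$. We need two properties of these losses.

\paragraph{Truncating the estimate.}
For all $u,v\in\bR^d$,
\[
\|\clip(u)-v\|^2\le\|u-v\|^2+\|v\|^2\,\ind\{\|v\|>R/2\}.
\]
Indeed, the only nontrivial case is $\|u\|>R$ and $\|v\|\le R/2$, and then $\|v\|\le\|u-v\|$. Take $v=\xi$ and put $\rho\defn\bE[\|\xi\|^2\ind\{\|\xi\|>R/2\}]$. For every $f$, we obtain
\begin{align}
\label{eq:loss-clip}
L(\clip\circ f)\le L(f)+\rho,\qquad L^\GMM(\clip\circ f)\le L^\GMM(f)+\rho.
\end{align}

\paragraph{Changing the data distribution.}
Suppose that $\|f\|\le R$ everywhere. The losses $L(f)$ and $L^\GMM(f)$ are the means, under $X_0$ and $X_0^\GMM$, of the same function
\[
x_0\mapsto\bE\big\|f\big(\sqrt{\ol\alpha_t}\,x_0+\sqrt{1-\ol\alpha_t}\,W\big)-\xi\big\|^2.
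\]
Its values lie between $0$ and $2R^2+2d/(1-\ol\alpha_t)\le3R^2$. By \eqref{eq:tv},
\begin{align}
\label{eq:loss-tv}
|L(f)-L^\GMM(f)|\le3R^2\veps_\aprx.
\end{align}

\paragraph{Putting the two together.}
Let $\wh g\defn\clip\circ g$. Applying \eqref{eq:pythagoras} to the mixture in the first line and to the target in the last, we find
\begin{align*}
\bE_{p_t}\|\wh s-g\|^2&=L^\GMM(\wh s)-L^\GMM(g)\\
&\numpf{i}{\le}L^\GMM(\wh s)-L^\GMM(\wh g)+\rho\\
&\numpf{ii}{\le}L(\wh s)-L(\wh g)+6R^2\veps_\aprx+\rho\\
&\numpf{iii}{\le}L(s)-L(s^\star)+6R^2\veps_\aprx+2\rho\\
&=\veps_{\score,t}^2+6R^2\veps_\aprx+2\rho.
\end{align*}
Here (i) is \eqref{eq:loss-clip} for $g$; (ii) is \eqref{eq:loss-tv} for $\wh s$ and $\wh g$; and (iii) uses \eqref{eq:loss-clip} for $s$ and the fact that $s^\star$ minimizes $L$.

Finally, $\rho$ is a Gaussian tail. Let $a\defn(1-\ol\alpha_t)R^2/4$, so that $a\ge16d\log T$ because $C_\clip\ge8$. For $z\ge0$ we have $z\,\ind\{z>a\}\le8e^{z/8}e^{(z-a)/8}$, and $\bE e^{\|W\|^2/4}=2^{d/2}$. Hence
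\[
(1-\ol\alpha_t)\rho=\bE\big[\|W\|^2\ind\{\|W\|^2>a\}\big]\le8\cdot2^{d/2}e^{-a/8}\le8\big(\sqrt2\,T^{-2}\big)^d\le12\,T^{-2}.
\]
Multiplying the chain of inequalities above by $1-\ol\alpha_t\le1$ proves the lemma.

\end{document}
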